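# Frozen Optimism for Constrained Kernel Bandits with Minimax Regret and Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of kernel bandits with unknown constraints, a standard model of constrained Bayesian optimisation. Each round is charged the larger of its reward shortfall and its constraint violation. Existing guarantees for general kernels scale as $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain. Without constraints, elimination methods attain roughly $\sqrt{T\gamma_T}$, but these do not carry over, because a good arm may never be certified as safe.

We close this gap by running the doubly optimistic rule of Chen, Gangrade and Saligrama on indices that are *frozen* between visits to an arm. Freezing makes fixed-design confidence bounds valid for an optimistic learner. The regret and the violation are then both $\widetilde O(\sqrt{T\gamma_T})$, with no convexity, Slater condition or known safe arm.

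We also prove lower bounds that match the guarantee up to constant factors for the Matérn, squared exponential and linear kernels. These show that unknown constraints can raise the minimax rate by logarithmic factors.

## 1 Introduction

In a constrained kernel bandit, each *arm* $x\in\mathcal X$ has a mean *reward* $\mu(x)$ and mean *risks* $\nu^1(x),\dots,\nu^m(x)$. These are unknown functions of bounded norm in a reproducing kernel Hilbert space (RKHS), and playing an arm reveals their values there up to noise. An arm is *safe* if $\nu^i(x)\le\alpha^i$ for every $i$, where the thresholds $\alpha^i$ are given.

Let $\mu^*$ be the best reward of a safe arm, and $A_t$ the arm played in round $t$. We use the regret that Chen et al. (2022) introduced for finitely many unrelated arms,

$$\mathcal R_T:=\sum_{t\le T}\ell(A_t),\qquad \ell(x):=\max\Big(\mu^*-\mu(x),\ \max_i\big(\nu^i(x)-\alpha^i\big)\Big).\tag{1}$$

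The loss $\ell$ is nonnegative. So $\mathcal R_T$ bounds both the usual reward regret and each cumulative violation $\sum_t(\nu^i(A_t)-\alpha^i)_+$.

**Tuning a Running System.** Consider adjusting the controller of a chemical plant during production. The yield is the reward, and the temperature and impurity levels are risks. Nearby settings behave similarly, which the kernel expresses. A batch that is too impure is not repaired by a cleaner batch later, so violations should not cancel. The best setting typically lies on the boundary of the safe region, and that region need not be convex.

**Why is the optimal rate difficult to reach?**

- *Optimism uses wide confidence bounds.* Its data are chosen adaptively, which inflates the bounds by $\sqrt{\gamma_T}$. The resulting rate $\gamma_T\sqrt T$ is vacuous for Matérn kernels of smoothness $\beta\le d/2$.
- *Elimination needs a safe competitor.* An arm can be discarded for low reward only in favour of an arm known to be safe. No amount of data certifies an arm on the boundary.

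To our knowledge, it has remained open whether the unconstrained rate is attainable for general kernels under unknown constraints. Our contributions are as follows.

**A Frozen Optimistic Strategy.** We play the plausibly safe arm with the largest reward index. An arm's indices change only when it is selected, at which point they are refined by one level of precision. The key fact is that the *order* in which arms reach a level is independent of the noise at that level, even though the *times* at which they arrive are not.

**Regret Bounds.** For any kernel on $K$ arms, the regret is $O(\sqrt{T\gamma_T\log(mKT)})$. It is also logarithmic in $T$ on each fixed instance, as is the number of unsafe plays. The first bound extends to infinite action sets by covering.

**Matching Lower Bounds.** For the three standard kernels we identify the minimax regret up to constants.

| Kernel | Prior rate $\gamma_T\sqrt T$ | Minimax rate |
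|---|---|---|
| Matérn-$\beta$ on $[0,1]^d$ | $T^{\frac{2\beta+3d}{4\beta+2d}}$ | $T^{\frac{\beta+d}{2\beta+d}}(\log T)^{\frac{\beta}{2\beta+d}}$ |
| Squared exponential on $[0,1]^d$ | $\sqrt T\,\frac{(\log T)^{d+1}}{(\log\log T)^{d}}$ | $\sqrt T\,\frac{(\log T)^{d/2+1}}{(\log\log T)^{d/2}}$ |
| Linear on $\mathbb R^d$ | $d\sqrt T\log T$ | $\sqrt{dT}\log T$ |

The last row is the worst case over sets of at most $T$ arms, for $3\le d\le T^{1/4}$. As an illustration, for the Matérn-$5/2$ kernel in five dimensions the prior rate is linear, while the true rate is $T^{3/4}(\log T)^{1/4}$.

### 1.1 Related Work

We begin with the constrained problem, then turn to the unconstrained methods from which we borrow, and end with lower bounds.

**Aggregate and Hard Constraints.** Zhou and Ji (2022) give primal-dual methods with regret and signed violation of order $\gamma_T\sqrt T$, under a Slater condition. At the other extreme, Sui et al. (2015) and Amani et al. (2020) forbid all violations, which requires known safe arms at the outset. Our results do not address that setting.

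**Per-round Soft Constraints.** The closest results are those of Xu et al. (2023) and Guo et al. (2022). Both attain regret and cumulative violation $O(\gamma_T\sqrt T)$ without a Slater condition, the former by double optimism and the latter by a penalty method. Double optimism was used for aggregate constraints by Agrawal and Devanur (2014). It was analysed under (1) by Chen et al. (2022), and extended to polytopes by Gangrade et al. (2024).

**Unconstrained Methods.** The rate $\widetilde O(\sqrt{T\gamma_T})$ is due to Valko et al. (2013), who adapt Auer's (2002) device of keeping one dataset per level of precision. We use this device too. Other order-optimal methods include those of Salgia et al. (2021), Camilleri et al. (2021) and Li and Scarlett (2022). All of them discard arms by comparing rewards. To see the difficulty that constraints cause, take $\alpha=0$ and two arms with

$$(\mu,\nu)=(\tfrac12,0)\quad\text{and}\quad(\mu,\nu)=(0,-\tfrac12).\tag{2}$$

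Exploring both arms equally incurs linear regret. But the second arm can never be ruled out, since it becomes optimal if the risk of the first is even slightly positive. It must be kept in reserve and recalled if finer data demand it. This feedback from fine to coarse levels breaks the usual independence argument.

Better sequential confidence bounds are not a general remedy, since the factor $\sqrt{\gamma_T}$ in them can be necessary (Lattimore, 2023; Hu and Simchi-Levi, 2026). Retuning the regulariser makes optimistic rates sublinear for Matérn kernels, but not optimal (Whitehouse et al., 2023).

**Lower Bounds.** Scarlett et al. (2017) use bump functions to prove unconstrained lower bounds, as does our Matérn construction. Ma and Scarlett (2026) prove a bound of $\Omega(\sqrt{T\gamma_T/\log T})$ for general kernels. Li et al. (2019) extract an extra logarithm from *changing* action sets whose features grow geometrically. Our linear construction borrows this growth, and uses the constraint to impose the schedule within a fixed action set.

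## 2 Definitions and Setup

Let $k$ be a known kernel on $\mathcal X$ with $k(x,x)\le1$. Write $\mathcal H$ for its RKHS and $\phi(x):=k(x,\cdot)$ for its features. An *instance* consists of known thresholds $\alpha^1,\dots,\alpha^m$ and unknown laws $(\mathbb P^x)_{x\in\mathcal X}$ on $\mathbb R^{m+1}$ such that:

- $\mathbb P^x$ has mean $(\mu(x),\nu^1(x),\dots,\nu^m(x))$, and each of these functions has $\mathcal H$-norm at most $1$;
- each centred coordinate is $\sigma$-sub-Gaussian, for a known $\sigma\ge1$;
- at least one arm is safe.

The coordinates may be dependent. We let $\mu^*$ be the supremum of $\mu$ over safe arms, and note that $0\le\ell\le2$.

The horizon $T\ge2$ is known. In round $t$ the learner chooses $A_t$ using the past, and observes a fresh independent draw from $\mathbb P^{A_t}$. The *minimax regret* $\mathfrak M_T$ is the infimum over learners of the supremum of $\mathbb E[\mathcal R_T]$ over instances with $\sigma=1$. We write $a\wedge b:=\min(a,b)$.

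The maximum information gain is $\gamma_T:=\frac12\sup_{z_1,\dots,z_T}\log\det(I+\sum_t\phi(z_t)\otimes\phi(z_t))$. We use a version with a real argument,

$$\gamma(u):=\sup_{n\ge1}\ \sup_{z_1,\dots,z_n\in\mathcal X}\log\det\Big(I+\frac un\sum_{j\le n}\phi(z_j)\otimes\phi(z_j)\Big).$$

This is nondecreasing, and $2\gamma_T\le\gamma(T)\le6\gamma_T$ (§A).

Finally, fix a regulariser $\lambda\ge1$. Let $\mathcal D$ be a dataset collected at $z_1,\dots,z_n$, and let $y_j$ be its observations of some $f\in\{\mu,\nu^1,\dots,\nu^m\}$. Define

$$W:=I+\frac1\lambda\sum_j\phi(z_j)\otimes\phi(z_j),\qquad w(x;\mathcal D)^2:=\langle\phi(x),W^{-1}\phi(x)\rangle,$$

$$\hat f(x;\mathcal D):=\frac1\lambda\sum_j\langle\phi(x),W^{-1}\phi(z_j)\rangle\,y_j .$$

These are the usual Gaussian process posterior variance and mean. The *width* $w\le 1$ depends on the locations $z_j$, but not on the observations.

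## 3 Doubly Optimistic Frozen Indices

Suppose first that $\mathcal X$ has $K<\infty$ arms. A doubly optimistic learner keeps a *permissible set* $\Pi$ of arms whose risks might meet the thresholds, and selects the member with the largest reward index $U$. The rule never discards an arm for low reward. In example (2), the second arm simply waits in $\Pi$.

We give each arm a *level*, and maintain its indices to precision $\varepsilon_s:=2^{-s}$ at level $s$. Each level has its own dataset, shared by all arms. Let $S:=\lceil\log_2T\rceil$.

> **Algorithm 1: Doubly Optimistic Frozen Indices**
>
> **Initialise:** $\Pi\gets\mathcal X$ and $\mathcal D_1,\dots,\mathcal D_S\gets\varnothing$. Give every arm level $0$ and index $U(x)\gets1$.
>
> **Repeat** until $T$ rounds have been played:
>
> 1. Select the *leader* $x\gets\arg\max_{x'\in\Pi}U(x')$, breaking ties by a fixed order on $\mathcal X$.
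> 2. If $x$ has level $S$, play it in all remaining rounds. Otherwise set $s\gets\mathrm{level}(x)+1$.
> 3. While $w(x;\mathcal D_s)>\varepsilon_s/2$, play $x$ and add the observation to $\mathcal D_s$ only.
> 4. Set $\mathrm{level}(x)\gets s$ and $U(x)\gets\hat\mu(x;\mathcal D_s)+\varepsilon_s$.
> 5. If $\hat\nu^i(x;\mathcal D_s)-\varepsilon_s>\alpha^i$ for some $i$, remove $x$ from $\Pi$.
>
> If $\Pi$ becomes empty, play arbitrarily.

Step 3 may involve no plays, since data from other arms may already suffice. Note also that only the leader is updated, even though its data are informative about other arms. This is the sense in which the indices are frozen.

Freezing is what permits narrow confidence bounds. Consider the arms below level $s$. Their indices are unaffected by anything observed at level $s$ or above. Such observations decide *when* one of these arms next leads, but not *which* one does. Arms therefore enter level $s$ in an order fixed by the coarser datasets, and $\mathcal D_s$ is a prefix of a design that is independent of its own noise.

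The rest is the doubly optimistic argument of Chen et al. (2022). The optimal arm stays permissible, so any arm played for $\mathcal D_s$ has loss at most $4\varepsilon_s$. The information gain limits the size of $\mathcal D_s$. We prove the following in §B.1.

**Theorem 1.** *Let $\delta\in(0,1)$ and $N:=K\wedge5^{\dim\mathcal H}$, and run Algorithm 1 with*

$$\lambda:=8\sigma^2\log\big(2(m+1)NT^2/\delta\big).\tag{3}$$

*On every instance, with probability at least $1-\delta$,*

$$\mathcal R_T\le32\sqrt{T\lambda\,\gamma(T/\lambda)}+2 .$$

The same run also adapts to gaps (§B.2). For $\eta>0$, define the horizon-free quantities

$$u_\eta:=\sup\{u\ge0:u\eta^2\le128\gamma(u)\},\qquad g_\eta:=\gamma(u_\eta).$$

They are finite, because $\gamma(u)\le K\log(1+u)$.

**Theorem 2.** *In the setting of Theorem 1, the following holds with probability at least $1-\delta$ for all $\eta>2/T$. At most $171\lambda g_\eta/\eta^2$ rounds have loss at least $\eta$, and their total loss is at most $256\lambda g_\eta/\eta$.*

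Taking $\eta$ to be the smallest positive loss and $\delta=1/T$ shows that both the regret and the number of unsafe plays are $O(\log T)$. For the linear kernel, $g_\eta=O(d\log(4/\eta))$.

## 4 Infinite Action Sets

For general $\mathcal X$, take a finite subset whose features approximate every $\phi(x)$ to within $1/T$ in norm. This net need not contain a safe arm, so we run Algorithm 1 on it with the relaxed thresholds $\alpha^i+1/T$, and with $\delta=1/T$.

To obtain explicit rates we use the following bounds on $[0,1]^d$, valid for large $u$ (Janz et al., 2026, Corollaries 3 and 7 and Propositions 14 and 15):

$$\gamma(u)\lesssim u^{\frac d{2\beta+d}}\ \ \text{(Matérn-}\beta),\qquad \gamma(u)\lesssim\frac{(\log u)^{d+1}}{(\log\log u)^d}\ \ \text{(squared exponential)}.\tag{4}$$

For these two kernels, hidden constants may depend on $d$, $m$ and the kernel parameters. For the linear kernel they are universal. The next result is shown in §C.

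**Theorem 3.** *With $\lambda$ given by (3) for the net, this scheme attains $\mathbb E[\mathcal R_T]\le32\sqrt{T\lambda\gamma(T/\lambda)}+5$. In particular, for large $T$:*

1. *For the Matérn-$\beta$ kernel, $\mathfrak M_T\lesssim T^{\frac{\beta+d}{2\beta+d}}(\log T)^{\frac\beta{2\beta+d}}$.*
2. *For the squared exponential kernel, $\mathfrak M_T\lesssim\sqrt T(\log T)^{d/2+1}/(\log\log T)^{d/2}$.*
3. *For the linear kernel on any subset $\mathcal X$ of the unit ball of $\mathbb R^d$,*
$$\mathfrak M_T\lesssim\sqrt{dT\log T\,\big(\log(mT)+(d\wedge\log|\mathcal X|)\big)}.$$

Every Hölder continuous kernel on a compact subset of $\mathbb R^d$ has nets of size polynomial in $T$, so $\mathfrak M_T\lesssim\sqrt{T\gamma_T\log T}$. Conversely, setting every $\alpha^i=1$ gives the unconstrained problem. For non-constant continuous kernels its minimax regret is $\Omega(\sqrt{T\gamma_T/\log T})$ (Ma and Scarlett, 2026). Algorithm 1 is thus within a factor $O(\log T)$ of optimal for every non-constant Hölder kernel.

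## 5 Lower Bound

We now show that the logarithms in Theorem 3 are necessary. They have two sources.

First, mistakes are asymmetric. Playing a slightly unsafe arm is cheap, while abandoning a safe arm of high reward is expensive. An arm may therefore be abandoned only with polynomially small error probability, which multiplies the number of samples needed by $\log T$.

Second, rewards dictate the order of exploration. Until the high-reward arms are shown to be unsafe, the learner cannot afford many plays of low-reward arms, however informative these are. By making the early arms the least informative, we force the learner to pay for the same direction at many scales.

The following lemma captures both effects. It concerns one constraint with $\alpha=0$ and independent standard Gaussian noise, so that an instance is a pair $(\mu,\nu)$.

**Lemma 4.** *Let $\varepsilon,\rho,Q>0$, and let $1\le M\le T/2$ be an integer. Let $(\mu,\nu)$ be an instance. For each $j$ in a finite set $J$, let $(\mu,\nu-\varepsilon h_j)$ be an instance and $G_j\subset\mathcal X$ a set. Suppose that:*

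- *(a) $\nu\ge\varepsilon$ on $G_j$;*
- *(b) instance $j$ has a safe arm whose reward exceeds that of every arm outside $G_j$ by at least $\rho$;*
- *(c) $M\varepsilon^2h_j^2\le1$ outside $G_j$;*
- *(d) $\frac1{|J|}\sum_jh_j(x)^2\,\mathbb 1\{x\in G_j\}\le1/Q$ for all $x$.*

*Then on one of these $|J|+1$ instances, any given learner has*

$$\mathbb E[\mathcal R_T]\ge\min\Big\{\frac{\varepsilon T}4,\ \frac Q\varepsilon\Big(\log\frac{\rho M}{\varepsilon T}-1\Big)\Big\}.$$

The indicator in (d) expresses the second effect. It allows $Q$ to exceed the dimension of the span of the $h_j$. In §D we construct families with $Q\asymp\gamma(T/\log T)$, which yield the following.

**Theorem 5.** *For every $m\ge1$ and all sufficiently large $T$:*

1. *For the Matérn-$\beta$ kernel on $[0,1]^d$, with any $\beta>0$, $\mathfrak M_T\gtrsim T^{\frac{\beta+d}{2\beta+d}}(\log T)^{\frac\beta{2\beta+d}}$.*
2. *For the squared exponential kernel on $[0,1]^d$, $\mathfrak M_T\gtrsim\sqrt T(\log T)^{d/2+1}/(\log\log T)^{d/2}$.*
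3. *For the linear kernel and $3\le d\le T^{1/4}$, there is a set of at most $d\log T$ arms in the unit ball on which $\mathfrak M_T\gtrsim\sqrt{dT}\log T$.*

Parts 1 and 2 match Theorem 3. For fixed $m$, part 3 matches it over action sets of at most $T$ arms, and over arbitrary action sets once $T\ge e^d$.

Without constraints, the regret is $O(\sqrt{T\gamma_T})$ for the squared exponential kernel and for Matérn kernels with $\beta<2$ (Ma and Scarlett, 2026). In these cases the constrained problem is therefore strictly harder.

**Remark.** Part 1 also holds for the weaker criterion that takes the larger of the expected signed reward regret and the expected cumulative violation. The proofs of parts 2 and 3 use the fact that (1) gives no credit for excess reward at unsafe arms. Our upper bounds rely on a fixed action set and on independent noise, and we do not know whether they extend to changing contexts.

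## A Notation and Broad Proof Strategy

An *iteration* is one pass through steps 1 to 5. A *level-$s$ play* is a play whose observation enters $\mathcal D_s$, and $n_s$ is the number of these in the $T$ rounds. When $\mathcal X$ is finite we work in the span of its features, so all operators are matrices.

**Proof strategy.** The upper bounds combine three facts: the estimates are accurate, accurate estimates make level-$s$ plays cheap, and there are few level-$s$ plays. Only the first is probabilistic, and it is the only one that needs a new idea.

*Remark on information gains.* The inequality $2\gamma_T\le\gamma(T)$ is immediate. For the converse, fix $z_1,\dots,z_n$ and let $\Sigma:=\frac1n\sum_j\phi(z_j)\otimes\phi(z_j)$. Starting from $V=I$, add $T$ terms $\phi(z_j)\otimes\phi(z_j)$, each time choosing $j$ to maximise $\langle\phi(z_j),V^{-1}\phi(z_j)\rangle$. These maxima are nonincreasing and at most $1$. If $v$ is the maximum for the final $V$, then $\log\det V\ge T\log(1+v)\ge Tv/2$. Hence

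$$\log\det(I+T\Sigma)\le\log\det(V+T\Sigma)\le\log\det V+T\operatorname{tr}(V^{-1}\Sigma)\le3\log\det V\le6\gamma_T .$$

## B Proofs for Doubly Optimistic Frozen Indices

Both theorems rest on the following lemma. We derive them first, and prove the lemma in §B.3.

**Lemma 6.** *With $\lambda$ as in (3), the following event $\mathcal E$ has probability at least $1-\delta$: for every $s$, each estimate computed from $\mathcal D_s$ in steps 4 and 5 is within $\varepsilon_s$ of its target.*

### B.1 Proof of Theorem 1

Work on $\mathcal E$, and let $x^*$ be an optimal safe arm.

*The cost of a play.* Step 5 never removes a safe arm, so $x^*\in\Pi$ throughout. Every $x\in\Pi$ of level $r$ satisfies

$$\mu(x)\le U(x)\le\mu(x)+2\varepsilon_r,\qquad\nu^i(x)\le\alpha^i+2\varepsilon_r\ \text{ for all } i.$$

For $r\ge1$ this follows from $\mathcal E$ and steps 4 and 5. For $r=0$ it holds because $U(x)=1$, all means lie in $[-1,1]$, and $\alpha^i\ge\nu^i(x^*)\ge-1$.

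A leader also has $U(x)\ge U(x^*)\ge\mu^*$. So a leader of level $r$ has $\ell(x)\le2\varepsilon_r$. A level-$s$ play is made by a leader of level $s-1$, and therefore costs at most $4\varepsilon_s$. Each play in step 2 costs at most $2\varepsilon_S\le2/T$.

*The number of plays.* Let $W$ be the operator of $\mathcal D_s$. A level-$s$ play has width $w>\varepsilon_s/2$. Since $w^2/\lambda\le1$, it raises $\log\det W$ by

$$\log(1+w^2/\lambda)\ge\frac{w^2}{2\lambda}\ge\frac{\varepsilon_s^2}{8\lambda}.$$

The final value of $\log\det W$ is at most $\gamma(n_s/\lambda)$. Thus

$$n_s\le8\lambda\,\gamma(n_s/\lambda)/\varepsilon_s^2.\tag{5}$$

*Summing.* Put $B:=8\lambda\gamma(T/\lambda)$, so that $n_s\le B/\varepsilon_s^2$. For any $\eta>0$, splitting the levels according to whether $\varepsilon_s\le\eta$ gives

$$\mathcal R_T\le2+4\eta T+\sum_{s:\varepsilon_s>\eta}\frac{4B}{\varepsilon_s}\le2+4\eta T+\frac{8B}\eta .$$

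The infimum over $\eta$ is $2+8\sqrt{2BT}$, which is the stated bound. ∎

### B.2 Proof of Theorem 2

On $\mathcal E$, a round with loss at least $\eta>2/T$ must be a level-$s$ play with $\varepsilon_s\ge\eta/4$. For such $s$, (5) gives $(n_s/\lambda)\eta^2\le128\gamma(n_s/\lambda)$, and so $n_s/\lambda\le u_\eta$. Using (5) again, $n_s\le8\lambda g_\eta/\varepsilon_s^2$.

Over these levels, $\sum\varepsilon_s^{-2}\le64/(3\eta^2)$ and $\sum\varepsilon_s^{-1}\le8/\eta$. Hence $\sum n_s\le171\lambda g_\eta/\eta^2$ and $\sum4\varepsilon_sn_s\le256\lambda g_\eta/\eta$. ∎

### B.3 Proof of Lemma 6

*Coupling.* Draw independent vectors $Y(s,n,x)\sim\mathbb P^x$ for all $1\le s\le S$, $n\ge1$ and $x\in\mathcal X$. If the $n$th level-$s$ play is at $x$, let it return $Y(s,n,x)$. No entry is read twice, and the next entry to be read is determined by those already read. So this reproduces the law of the interaction in step 3. Other plays do not affect any estimate.

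Fix $s$, and let $\mathcal F_{<s}$ be the sigma algebra generated by the entries with first index below $s$.

*The order of arrival.* Define a *shadow run* on the same table. It follows Algorithm 1, with no limit on the number of rounds, except for one change. When the leader has level $s-1$, the shadow appends it to a list $\mathcal L_s$ and deletes it from $\Pi$ without playing it. The shadow stops when $\Pi$ is empty.

The shadow performs at most $Ks$ iterations. Each is finite, since $n$ plays of an arm reduce its squared width to at most $\lambda/n$. The shadow reads only entries of levels below $s$. Thus $\mathcal L_s=(x_1,x_2,\dots)$ is an $\mathcal F_{<s}$-measurable list of at most $K$ arms.

We claim that in the real run, the successive leaders of level $s-1$ form a prefix of $\mathcal L_s$. Call an arm *low* if it is permissible and has level below $s$. The *low state* consists of the low arms, their levels and indices, and $\mathcal D_1,\dots,\mathcal D_{s-1}$. Initially it equals the state of the shadow. Suppose that the two agree before a real iteration. There are three cases.

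- *The leader is not low.* The iteration changes only that arm and a dataset of level above $s$. The low state is unchanged, and we do not advance the shadow.
- *The leader has level below $s-1$.* It maximises $U$ among the low arms, under the same tie-breaking order, so it is also the shadow's next leader. Both runs read the same entries and make the same updates.
- *The leader has level $s-1$.* It is again the shadow's next leader, and so is the next member of $\mathcal L_s$. Whatever the real run observes, the arm ceases to be low and the rest of the low state is untouched. This agrees with its deletion in the shadow.

The claim follows by induction. Ending the real run, whether at the horizon or in step 2, only truncates the sequence.

*The design at level $s$.* Feed the whole list $\mathcal L_s$ to step 3, in order, starting from an empty dataset. Widths do not depend on observations. So this produces $\mathcal F_{<s}$-measurable locations $z_1,z_2,\dots$ and sizes $b_1\le b_2\le\cdots$, where $x_j$ is evaluated on the first $b_j$ observations.

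By the claim, every estimate that the real run computes from $\mathcal D_s$ is one of these planned estimates, and has $b_j\le T$. Conditionally on $\mathcal F_{<s}$, the observations $Y(s,n,z_n)$ are independent with laws $\mathbb P^{z_n}$. We bound the planned estimates whether or not the real run reaches them.

*Concentration.* What remains is the standard fixed-design calculation (Valko et al., 2013; Vakili et al., 2021). Condition on $\mathcal F_{<s}$. Fix $x=x_j$ and one of the $m+1$ functions $f$, whose noise terms we denote by $\xi_n$. Let $W$ and $w\le\varepsilon_s/2$ be the operator and the width after $b_j$ observations. With $a_n:=\langle\phi(x),W^{-1}\phi(z_n)\rangle/\lambda$,

$$\hat f(x)-f(x)=-\langle\phi(x),W^{-1}f\rangle+\sum_{n\le b_j}a_n\xi_n .$$

Since $W\succeq I$ and $\|f\|\le1$, the first term has magnitude at most $w$. Further,

$$\sum_na_n^2=\frac1\lambda\langle\phi(x),W^{-1}(W-I)W^{-1}\phi(x)\rangle\le\frac{w^2}\lambda .$$

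So the second term exceeds $w$ in magnitude with probability at most $2e^{-\lambda/(2\sigma^2)}$. Otherwise the error is at most $2w\le\varepsilon_s$. A union bound over arms, functions and levels gives

$$\mathbb P(\mathcal E^c)\le2(m+1)KS\,e^{-\lambda/(2\sigma^2)}.\tag{6}$$

If $\dim\mathcal H=d<\infty$, we may instead treat all arms at once. For each prefix of the design of length $b\le T$, with operator $W$, let

$$Z:=(\lambda W)^{-1/2}\sum_{n\le b}\phi(z_n)\xi_n .$$

By Cauchy–Schwarz, the noise term at any arm is at most $w\|Z\|/\sqrt\lambda$ in magnitude. For each unit vector $v$, the variable $\langle v,Z\rangle$ is $\sigma$-sub-Gaussian, because $W^{-1/2}(W-I)W^{-1/2}\preceq I$. The unit sphere has a $\frac12$-net of at most $5^d$ points, and $\|Z\|$ is at most twice the maximum of $\langle v,Z\rangle$ over this net. Therefore $\mathbb P(\|Z\|>\sqrt\lambda)\le5^de^{-\lambda/(8\sigma^2)}$, and

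$$\mathbb P(\mathcal E^c)\le(m+1)ST\,5^d\,e^{-\lambda/(8\sigma^2)}.\tag{7}$$

As $S\le T$, the choice (3) makes the smaller of (6) and (7) at most $\delta$. ∎

## C Proof for Infinite Action Sets

*Proof of Theorem 3.* Moving from an arm to its neighbour in the net changes each mean by at most $1/T$. So the neighbour of a safe arm is safe for the relaxed thresholds, and the relaxed instance has optimal value at least $\mu^*-1/T$. On the net, the true loss therefore exceeds the relaxed loss by at most $1/T$.

Restricting the arms does not increase $\gamma$. Theorem 1 thus gives $\mathcal R_T\le32\sqrt{T\lambda\gamma(T/\lambda)}+3$ with probability at least $1-1/T$. The remaining event adds at most $2$ to the expectation.

The Matérn and squared exponential kernels are Hölder continuous, and $\|\phi(x)-\phi(y)\|^2=2-2k(x,y)$. A grid of size polynomial in $T$ is therefore a net, and $\lambda\asymp\log T$. Parts 1 and 2 follow from (4).

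For the linear kernel, the AM–GM inequality gives $\gamma(u)\le d\log(1+u/d)$, and (3) gives $\lambda\lesssim\log(mT)+(d\wedge\log|\mathcal X|)$. Part 3 follows. ∎

## D Lower Bound

We first prove the lemma, by a stopped form of the change of measure argument of Garivier et al. (2019).

*Proof of Lemma 4.* Let $R$ be the largest expected regret over the instances. We may assume that $R<\varepsilon T/4$ and $\rho M>\varepsilon T$, as otherwise there is nothing to prove. Write $\mathbb P_0$ for the law of the interaction under $(\mu,\nu)$, and $\mathbb P_j$ for its law under instance $j$.

Let $E_j$ be the event that at least $M$ plays fall outside $G_j$. Let $\tau_j$ be the round of the $M$th such play, or $T$ if there is none. Then $E_j$ is determined by the history up to $\tau_j$.

Off $E_j$, at least $T/2$ plays lie in $G_j$, and by (a) each costs at least $\varepsilon$ under $\mathbb P_0$. On $E_j$, (b) makes the regret in instance $j$ at least $\rho M$. Losses are nonnegative, so Markov's inequality gives

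$$\mathbb P_0(E_j)\ge1-\frac{2R}{\varepsilon T}\ge\frac12,\qquad\mathbb P_j(E_j)\le\frac R{\rho M}\le\frac{\varepsilon T}{4\rho M}.$$

By the chain rule, the KL divergence between the two laws of the history up to $\tau_j$ is $\frac{\varepsilon^2}2\mathbb E_0\sum_{t\le\tau_j}h_j(A_t)^2$. The divergence between Bernoulli laws of means $a$ and $b$ is at least $a\log(1/b)-\log2$. The data processing inequality therefore yields

$$\frac{\varepsilon^2}2\,\mathbb E_0\sum_{t\le\tau_j}h_j(A_t)^2\ge\frac12\log\frac{4\rho M}{\varepsilon T}-\log2=\frac12\log\frac{\rho M}{\varepsilon T}.$$

At most $M$ of these plays lie outside $G_j$, and by (c) they contribute at most $1/2$ to the left side. Hence

$$\varepsilon^2\,\mathbb E_0\sum_{t\le T}h_j(A_t)^2\,\mathbb 1\{A_t\in G_j\}\ge\log\frac{\rho M}{\varepsilon T}-1 .$$

Average this over $j$. By (d), the left side becomes at most $\varepsilon^2/Q$ times the expected number of plays in $\bigcup_jG_j$. By (a), that expectation is at most $R/\varepsilon$. Rearranging gives the claim. ∎

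We now prove Theorem 5. One constraint suffices, since others can be made vacuous. Throughout, $T$ is large and

$$\varepsilon:=\sqrt{Q\log T/T}.$$

Then $\varepsilon T=(Q/\varepsilon)\log T=\sqrt{QT\log T}$. So for any fixed $c>0$, Lemma 4 shows that

$$\frac{\rho M}{\varepsilon T}\ge T^c\quad\Longrightarrow\quad\mathfrak M_T\gtrsim\sqrt{QT\log T}.\tag{8}$$

In §D.2 and §D.3 we will have $\|h_j\|\le\Lambda:=T^{1/20}$, and hence $|h_j|\le\Lambda$. There we take $M:=\lfloor(\varepsilon\Lambda)^{-2}\rfloor$, which ensures (c). In both cases $1\le Q\log T\le T^{1/2}$, so $1\le M\le T/2$ and

$$\frac{\rho M}{\varepsilon T}\ge\frac{\rho\,T^{2/5}}{2(Q\log T)^{3/2}}.\tag{9}$$

### D.1 The Matérn Kernel

On $\mathbb R^d$, the RKHS norm is equivalent to the Sobolev norm of order $\beta+d/2$ (Wendland, 2004, Chapter 10). Restriction to $[0,1]^d$ does not increase it.

Fix smooth functions $\chi,\tilde\chi,\psi$ with values in $[0,1]$, as follows. Both $\chi$ and $\tilde\chi$ have compact support in $(0,1)^d$, with $\chi=1$ on $[\frac13,\frac23]^d$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. The function $\psi$ has compact support in $(-\frac12,\frac12)^d$, and $\psi(0)=1$.

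For a small constant $c_0\in(0,1)$, let $n:=\lfloor c_0(T/\log T)^{1/(2\beta+d)}\rfloor$ and $Q:=n^d$. Divide $[\frac13,\frac23]^d$ into $Q$ equal cubes with centres $x_j$, and set

$$\rho:=1/\|\chi\|,\qquad\mu:=\rho\chi,\qquad\nu:=\varepsilon\tilde\chi,\qquad h_j(x):=\psi\big(3n(x-x_j)\big),\qquad G_j:=\operatorname{supp}\chi .$$

Rescaling the Fourier transform gives $\|h_j\|\lesssim n^\beta$. Since $\varepsilon n^\beta\le c_0^{\beta+d/2}$ and $\varepsilon\to0$, all the risks have norm at most $1$ once $c_0$ is small. The boundary of $[0,1]^d$ is safe in every instance.

Condition (a) holds because $\tilde\chi=1$ on $G_j$. In instance $j$, the arm $x_j$ has risk $0$ and reward $\rho$, while arms outside $G_j$ have reward $0$. This is (b). The $h_j$ vanish outside $G_j$, so (c) holds with $M:=\lfloor T/2\rfloor$. They have disjoint supports, which gives (d).

Finally, $\rho M/(\varepsilon T)\gtrsim1/\varepsilon\ge(T/\log T)^{\beta/(2\beta+d)}$, so (8) gives part 1. ∎

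In this construction, the proof of Lemma 4 uses only the violation under $\mathbb P_0$. Under $\mathbb P_j$ it uses only the reward regret, which is nonnegative in every round because $\mu^*=\max\mu$. This justifies the remark in §5.

### D.2 The Linear Kernel

Let $n:=\lfloor\log_2\Lambda\rfloor$. The arms are the origin and the vectors

$$x_{i,j}:=\tfrac12\Big(2^{j-n}e_i+\big(1-\tfrac j{n+1}\big)e_{d-1}+e_d\Big),\qquad1\le i\le d-2,\quad1\le j\le n.$$

They lie in the unit ball, and there are at most $d\log T$ of them. Set

$$\mu(x):=\langle e_{d-1},x\rangle,\qquad\nu(x):=2\varepsilon\langle e_d,x\rangle,\qquad h_{i,j}(x):=2^{n-j+1}\langle e_i,x\rangle,$$

$$G_{i,j}:=\{x_{i',j'}:j'\le j\},\qquad\rho:=\frac1{2(n+1)},\qquad Q:=\tfrac34(d-2)n .$$

We have $\|h_{i,j}\|\le2^n\le\Lambda$ and $\varepsilon\le T^{-3/8}\log T$, so all the risks have norm at most $1$. The origin is always safe.

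Every nonzero arm has $\nu=\varepsilon$, which gives (a). Next,

$$h_{i,j}(x_{i',j'})=2^{j'-j}\,\mathbb 1\{i=i'\}.$$

So $x_{i,j}$ has risk $0$ in instance $(i,j)$. Its reward exceeds that of the origin, and of each arm with $j'>j$, by at least $\rho$. This is (b).

At $x_{i',j'}$, the sum in (d) is at most $\sum_{j\ge j'}4^{j'-j}\le4/3$, and at the origin it is zero. Dividing by $(d-2)n$ gives (d).

Since $Q\le T^{1/4}\log T$, the right side of (9) is $\gtrsim T^{1/40}/(\log T)^4$. As $Q\asymp d\log T$, (8) gives part 3. ∎

### D.3 The Squared Exponential Kernel

Let $k(x,y)=\exp(-|x-y|^2/(2\theta^2))$. The reward will decrease along the first coordinate, so that the learner must explore a growing slab. Each perturbation is essentially a polynomial that is concentrated at the edge of one such slab. Let $p$ be a large odd integer, to be chosen.

*Polynomials in the RKHS.* Put $e(x):=\exp(-|x|^2/(2\theta^2))$. Summing over multi-indices $b$,

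$$k(x,y)=\sum_b\frac{e(x)x^b\,e(y)y^b}{\theta^{2|b|}\,b!},$$

so $e(x)x^b$ has norm at most $\theta^{|b|}\sqrt{b!}$. Write $|P|_1$ for the sum of the absolute coefficients of a polynomial $P$, which is submultiplicative. If $P$ has degree at most $D$, then

$$\|eP\|\le|P|_1\max(1,\theta)^D\sqrt{D!}.\tag{10}$$

As a substitute for the constant function, define

$$\omega(x):=e(x)\sum_{j=0}^p\frac{(|x|^2/(2\theta^2))^j}{j!}.$$

On the cube, Taylor's theorem gives $0\le1-\omega\le(d/(2\theta^2))^{p+1}/(p+1)!$. So $1-p^{-4}\le\omega\le1$ for large $p$.

*A peaked polynomial.* As $p$ is odd, $\sin(p\arcsin y)$ is, up to sign, the $p$th Chebyshev polynomial. Hence

$$q(y^2):=\frac{\sin(p\arcsin y)}{py}$$

defines a polynomial $q$ of degree $(p-1)/2$. The Chebyshev recurrence gives $|q|_1\le3^p$. Using $|\sin pt|\le p|\sin t|$ and $1\le p\arcsin(1/p)\le\pi/2$, we obtain

$$q(0)=1,\qquad q(p^{-2})^2\ge\sin^21\ge\tfrac12,\qquad q(u)^2\le1\wedge\frac1{p^2u}\ \text{ on }[0,1].\tag{11}$$

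*The instances.* Let $n:=\lfloor\frac12p^2\log p\rfloor$ and $r_j:=\frac12(1-p^{-2})^j$ for $0\le j\le n$. Then $r_j\ge\frac12e^{-2n/p^2}\ge1/(2p)$, and so $r_j-r_{j+1}\ge1/(2p^3)$.

For $0\le j<n$ and $a=(a_2,\dots,a_d)\in\{\frac1p,\frac2p,\dots,1\}^{d-1}$, set

$$h_{j,a}(x):=8\,\omega(x)\,q\Big(1-\frac{x_1}{r_j}\Big)^2\prod_{i=2}^dq\big((x_i-a_i)^2\big),\qquad G_{j,a}:=\{x:x_1\le r_j\},$$

$$\mu(x):=(1-x_1)\,\omega(x)/\Lambda,\qquad\nu(x):=4\varepsilon(1-x_1)\,\omega(x),\qquad Q:=\frac{np^{d-1}}{512\cdot6^{d-1}}.$$

Both $h_{j,a}$ and $(1-x_1)\omega$ have the form $eP$, with $\deg P\le(d+2)p$ and $|P|_1\le p^{O(p)}$. The coefficient bound follows from $|q|_1\le 3^p$, $|1-x_1/r_j|_1\le1+2p$ and $|(x_i-a_i)^2|_1\le4$. By (10), their norms are at most $p^{Cp}$ for some $C=C(d,\theta)$.

Choose $p$ to be the largest odd integer with $p^{Cp}\le\Lambda$. Then $p\asymp\log T/\log\log T$, and

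$$Q\asymp p^{d+1}\log p\asymp\frac{(\log T)^{d+1}}{(\log\log T)^d}.$$

Thus $\|\mu\|\le1$, and every risk has norm at most $5\varepsilon\Lambda\le1$. In the base instance, arms with $x_1=1$ are safe.

*Conditions (a) and (b).* On $G_{j,a}$ we have $x_1\le\frac12$, so $\nu\ge2\varepsilon\omega\ge\varepsilon$.

Let $z:=(r_{j+1},a)$. Since $1-z_1/r_j=p^{-2}$, (11) gives $\varepsilon h_{j,a}(z)\ge4\varepsilon\omega(z)\ge\nu(z)$. So $z$ is safe in instance $(j,a)$. For any $x\notin G_{j,a}$,

$$\Lambda\big(\mu(z)-\mu(x)\big)\ge(1-r_{j+1}-p^{-4})-(1-r_j)\ge\frac1{4p^3}.$$

Hence (b) holds with $\rho:=1/(4p^3\Lambda)$.

*Condition (d).* Fix $x$. For $i\ge2$, the grid points on either side of $x_i$ lie at distances at least $0,\frac1p,\frac2p,\dots$ from it. By (11),

$$\sum_{a_i}q\big((x_i-a_i)^2\big)^2\le2\Big(1+\sum_{v\ge1}v^{-2}\Big)\le6 .$$

For the first coordinate, let $j_0$ be the largest $j<n$ with $x_1\le r_j$. If there is none, the sum in (d) vanishes. For $j=j_0-v$ with $v\ge1$,

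$$1-\frac{x_1}{r_j}\ge1-(1-p^{-2})^v\ge\frac12\Big(\frac v{p^2}\wedge1\Big),$$

and so (11) gives $q(1-x_1/r_j)^4\le4v^{-2}+4p^{-4}$. For large $p$, it follows that

$$\sum_{j\le j_0}q(1-x_1/r_j)^4\le1+\frac{2\pi^2}3+\frac{4n}{p^4}\le8 .$$

Multiplying these bounds, $\sum_{j,a}h_{j,a}(x)^2\,\mathbb 1\{x\in G_{j,a}\}\le64\cdot8\cdot6^{d-1}$. There are $np^{d-1}$ pairs $(j,a)$, which gives (d).

Finally, the right side of (9) is $T^{7/20}$ divided by a polylogarithmic factor, so (8) gives part 2. This completes the proof of Theorem 5. ∎
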